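# Sharp Dimension Thresholds for the Prepivoted Hotelling Test in Finite Population Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests based on Gaussian prepivoted statistics are exact under Fisher's sharp null. When the number $d$ of outcomes is fixed, they are also asymptotically conservative under Neyman's weak null. We ask how fast $d$ may grow before the second guarantee fails. For the unpooled Hotelling statistic in a completely randomized experiment on $N$ units, we find the worst-case Type I error up to $o(1)$. We require that $d\to\infty$, that $d\le N^{1-\eta}$, and that no leverage exceed a constant multiple of the average. Three regimes emerge. With uneven leverages, validity holds in general if and only if $d=o(N^{2/3})$. With even leverages and a fixed unequal allocation, it holds if and only if $d=o(N^{4/5})$. With even leverages and equal arms, it holds throughout the range. The large-sample test fails at $N^{2/3}$ in every regime, so exactness under the sharp null has a first-order benefit under the weak null. We then give an affine invariant statistic whose randomization test is valid throughout the range, with the local power of the $\chi^2$ test that knows the conservative covariance matrix.

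## 1 Introduction

An experimenter who rejects Fisher's sharp null of no effect on any unit usually wants to conclude that the average effect is nonzero. This requires a test that is also valid under Neyman's weak null. Ding and Dasgupta (2018) and Wu and Ding (2021) obtained such randomization tests by studentization, in parallel with the permutation tests of Chung and Romano (2016). Cohen and Fogarty (2022) gave a general construction, Gaussian prepivoting, which enumerates the randomization distribution of a large-sample $p$-value. Later work treats higher-order accuracy under independent sampling (Fogarty, 2021), one-sided Gaussian comparisons (Fogarty, 2026), and finite-sample validity with binary outcomes (Sudijono et al., 2026).

These validity results hold the number of outcomes fixed. In that setting the prepivoted test is asymptotically equivalent to the large-sample test. Table 2 of Cohen and Fogarty (2022) suggests that many outcomes behave differently. With 25 outcomes, 300 units and a fifth of the units treated, the prepivoted unpooled Hotelling test of nominal level $0.05$ rejects a true weak null at rate $0.117$. The large-sample test rejects at rate $0.270$. Neither holds its level, and the two are far from equivalent.

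In this work we determine how many outcomes the prepivoted Hotelling test tolerates, and we construct the treatment effects that are least favorable to it. Effect heterogeneity acts on the test in two ways. It makes the covariance estimator conservative, an effect quadratic in the heterogeneity. With unequal arms it also makes the bias of the observed statistic differ from that of the reference distribution, an effect linear in the heterogeneity. The worst case therefore lies close to the sharp null, where the test is exact, and balancing the two effects gives the exponent $4/5$. A separate failure occurs when treatment effects are aligned with leverages.

Hotelling's statistic in growing dimension has been studied under independent sampling (Pan and Zhou, 2011; Li et al., 2026), and a closely related statistic under sign symmetry (Boot and Ligtenberg, 2023). For Gaussian likelihood ratio tests of means, He et al. (2021) found the thresholds $N^{2/3}$ without and $N^{4/5}$ with a Bartlett correction. Their second threshold comes from an uncorrected bias present even for identically distributed data, which a randomization test removes exactly. Wang and Xu (2022) give an approximate randomization test for a high-dimensional statistic that does not invert a covariance matrix. In finite populations, Shi and Ding (2022) allow many treatment arms. Lei and Ding (2021) allow many covariates, and find a bias of regression adjustment driven by leverages that is related to our second mechanism. To our knowledge, none of this work determines the size of a Hotelling randomization test under the weak null when $d$ grows.

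We fix notation in §2. The worst-case size is given in §3, with examples and a sketch of the argument. A statistic that avoids both failures is presented in §4. Complete proofs are in the appendix.

## 2 Notation and review

### 2.1 The experiment and the test

Unit $i$ has fixed potential outcomes $y_i(1),y_i(0)\in\mathbb R^d$ and effect $\tau_i=y_i(1)-y_i(0)$. The assignment $Z$ is uniform on the set $\Omega$ of binary vectors with $n_1$ ones and $n_0=N-n_1$ zeros. The sharp null $H_F$ states that every $\tau_i=0$. The weak null $H_N$ states that their mean $\bar\tau$ is zero. Put
$$p=\frac{n_1}N,\qquad q=1-p,\qquad \kappa=\frac{q-p}{\sqrt{pq}},\qquad \gamma=\frac dN .$$

Let $\hat\tau$ be the difference in means, and let $\hat\Sigma_1,\hat\Sigma_0$ be the sample covariances in the two arms. The unpooled Hotelling statistic is
$$T=N\hat\tau^\top(\hat\Sigma_1/p+\hat\Sigma_0/q)^{-1}\hat\tau .$$
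Gaussian prepivoting composes $T$ with the $\chi^2_d$ distribution function, and so leaves its randomization test unchanged (Cohen and Fogarty, 2022, Example 2). That test, $\varphi_T$, holds the observed outcomes fixed and recomputes $T$ for every assignment in $\Omega$. It rejects if at most a fraction $\alpha$ of these values equal or exceed the observed one. Undefined statistics are set to zero. We fix $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $\Sigma_1,\Sigma_0,\Sigma_\tau$ be the finite population covariances, with divisor $N-1$, and let $\bar V=\Sigma_1/p+\Sigma_0/q$. The covariance of $\sqrt N\hat\tau$ is $\bar V-\Sigma_\tau$. We measure heterogeneity and signal by
$$h=\operatorname{tr}(\bar V^{-1}\Sigma_\tau),\qquad \lambda=N\bar\tau^\top\bar V^{-1}\bar\tau .$$

### 2.2 Regularity conditions

Let $Y_z$ be the $N\times d$ matrix of centered potential outcomes in arm $z$. Its leverages are the diagonal entries of the projection onto its column space.

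**Assumption 1.** The proportion $p$ is bounded away from $0$ and $1$.

**Assumption 2.** We have $d\to\infty$, and $d\le N^{1-\eta}$ for some fixed $\eta>0$.

**Assumption 3.** For $z=0,1$, the matrix $Y_z$ has rank $d$ and its largest leverage is $O(d/N)$.

The average leverage is $d/N$, so Assumption 3 only excludes outlying units. We assume no model for the outcomes and no relation between $Y_1$ and $Y_0$.

## 3 The worst-case size of the prepivoted test

### 3.1 A sharp bound

The bound involves only the control outcomes. Let $H$ be the projection onto the column space of $Y_0$, and let $Q$ have entries $H_{ij}^2$. Define
$$\Lambda=\sum_i(H_{ii}-\gamma)^2,\qquad D=\kappa^2\Big\{4\|\gamma H+HQH\|_F^2+(2+3\kappa^2)^2\|(I-H)QH\|_F^2\Big\}.$$
The matrix $Q$ is positive semidefinite, with nonnegative entries and row sums $H_{ii}$. Its operator norm is therefore $O(\gamma)$, and
$$4\kappa^2\frac{d^3}{N^2}\le D\le C\kappa^2\frac{d^3}{N^2},\qquad \Lambda\le C\frac{d^2}{N}.\tag{1}$$
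Set
$$\pi_N=\Phi\left(-z_\alpha+\frac{D+(1+\kappa^2)\Lambda}{\sqrt{2d}}\right).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Under $H_N$ and Assumption 3, $\mathbb E\varphi_T\le\pi_N+o(1)$.*

*(b) Take any control outcomes satisfying Assumption 3. If $\Lambda=o(\sqrt d)$, there are treated outcomes satisfying $H_N$ and Assumption 3 for which $\mathbb E\varphi_T=\pi_N+o(1)$. For arbitrary $\Lambda$, the same is true after a change of rank at most one to $Y_0$ that preserves Assumption 3 and alters $\pi_N$ by $o(1)$.*

Call the test *valid* for given control outcomes if $\limsup\mathbb E\varphi_T\le\alpha$ for all treated outcomes satisfying $H_N$ and Assumption 3.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and consider control outcomes satisfying Assumption 3.*

*(i) If $\Lambda=o(\sqrt d)$, the test is valid if and only if $\kappa^2d^{5/2}=o(N^2)$. For $p$ bounded away from $1/2$ this means $d=o(N^{4/5})$. For $p=1/2$ it always holds.*

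*(ii) Whatever the allocation, the test is valid for all such control outcomes if and only if $d=o(N^{2/3})$.*

The corollary follows from Theorem 1, the bounds (1), and Example 2 below.

**Remark 1.** Consider the large-sample test, which compares $T$ with a $\chi^2_d$ quantile. If $d/N^{2/3}\to\infty$, it rejects with probability tending to one in every population satisfying $H_F$ and Assumptions 1–3; see §B.2. Thus for $N^{2/3}\ll d\ll N^{4/5}$ and even leverages, the randomization test is valid under the weak null although the $p$-value that it enumerates is not.

### 3.2 Examples

**Example 1 (Proportional effects).** Suppose that $\Lambda=o(\sqrt d)$ and $\sum_{ij}H_{ij}^3=o(d^2/N)$. These conditions and Assumption 3 hold in probability for control outcomes drawn independently from a nondegenerate Gaussian law with $d\gg\log N$. Indeed, the leverages are then scaled beta variables with $\mathbb E\Lambda=O(d/N)$, and $\mathbb E\sum H_{ij}^3=O(d^3/N^2)$ (Mardia, 1974).

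Since $\|QH\|_F^2\le\|Q\|\sum H_{ij}^3$, we have $D=\{4+o(1)\}\kappa^2d^3/N^2$. If $p$ is fixed and $d/N^{4/5}\to c\in(0,\infty)$, the worst-case size tends to
$$\Phi\big(-z_\alpha+2\sqrt2\,\kappa^2c^{5/2}\big).$$
For $p=0.2$, $c=1/2$ and $\alpha=0.05$, this is $0.30$. By Proposition 1 in the appendix, it is attained by $Y_1=(1+2\kappa\gamma/\sqrt{pq})Y_0$. Treatment merely rescales the outcomes about their mean, by a factor tending to one.

**Example 2 (One heterogeneous outcome).** Let $n=\lfloor N/2\rfloor$. Let the $k$th control outcome be $\cos(2\pi ki/n)$ for $i\le n$, and zero for the other units. Assumption 3 holds, and $\Lambda\ge d^2/(2N)$.

With equal arms, the population constructed in Theorem 1(b) is simple. After a change of basis, $d-1$ outcomes satisfy the sharp null. The remaining outcome is proportional to $H_{ii}-\gamma$ under treatment and to its negative under control. Its difference in means is exactly zero for every assignment. Nevertheless, if $d\gg N^{2/3}$, including this outcome makes the test reject with probability tending to one.

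### 3.3 A sketch of the argument

Under $H_N$, the statistic $N\hat\tau^\top\bar V^{-1}\hat\tau$ has mean $d-h$ and fluctuations of order at most $\sqrt d$. Estimating $\bar V$ adds a bias that can be far larger than $\sqrt d$. The reference distribution carries a similar bias, and only the difference matters.

Let $B$ be the suitably standardized matrix of effects, so that $h=\|B\|_F^2$. We show that the two biases differ by a linear term $2\langle\Gamma,B\rangle$, where $\|\Gamma\|_F^2=D$, and a leverage term of at most $(1+\kappa^2)\Lambda$. Completing the square gives
$$-h+2\langle\Gamma,B\rangle=D-\|B-\Gamma\|_F^2 .$$
This yields both the bound and the least favorable effects $B=\Gamma$. The main work is to show that the remaining parts of the two biases cancel, since they need not be negligible individually.

## 4 A leave-two-out statistic

Let $w_i=(Z_i-p)/\sqrt{pq}$. Let $P$ be the projection onto the column space of the $N\times(d+1)$ matrix with rows $w_i\,(1,\,y_i(Z_i)^\top)$. If the sample covariances use divisors $n_1$ and $n_0$, Hotelling's statistic is an increasing function of $\sum_{i,j}P_{ij}$. We propose instead
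$$J=\sum_{i\ne j}\frac{P_{ij}}{(1-P_{ii})(1-P_{jj})-P_{ij}^2}.$$
Like $T$, this statistic is affine invariant. Its $(i,j)$ term is an inner product between units $i$ and $j$ in a metric estimated from the other units. Deleting diagonal terms follows Chen and Qin (2010). Leaving units out of the standardization follows Park and Ayyala (2013) and Feng et al. (2015), who standardize by a diagonal matrix under independent sampling.

Let $\varphi_J$ be the randomization test based on $J$, or equivalently on the prepivoted statistic $\Phi(J/\sqrt{2d})$. It is exact under $H_F$ by construction.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\lambda=O(\sqrt d)$. With probability tending to one, $\varphi_J$ agrees with the infeasible test that compares $N\hat\tau^\top\bar V^{-1}\hat\tau$ with the $1-\alpha$ quantile of $\chi_d^2$. Moreover,*
$$\mathbb E\varphi_J=\Phi\left(-z_\alpha+\frac{\lambda-h}{\sqrt{2d}}\right)+o(1).$$
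*In particular, $\limsup\mathbb E\varphi_J\le\alpha$ under $H_N$, with no further condition on $\kappa$ or $\Lambda$.*

## 5 Discussion

### 5.1 Open questions

Our expansions use $d\le N^{1-\eta}$, and we do not know whether $\varphi_J$ remains valid when $d$ is proportional to $N$. We have also not determined the thresholds for the prepivoted pooled Hotelling statistic or for rerandomized designs. In both cases the prepivoting transformation itself varies with the assignment.

### 5.2 Summary

With many outcomes, the prepivoted Hotelling test and its large-sample counterpart are no longer equivalent. The randomization test can tolerate more outcomes, but its validity under the weak null is limited by the imbalance of the arms and the dispersion of the leverages. Theorem 1 quantifies both limits exactly. Theorem 2 removes them while retaining exactness and affine invariance.

# Appendix

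## A Useful lemmas

### A.1 Conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a random vector, $\|F\|_2^2=\mathbb E|F|^2$. The relation $\lesssim$ hides constants depending only on those in the hypotheses, so all estimates are uniform. The variables $w_i$ satisfy
$$w_i^2=1+\kappa w_i,\qquad 1/w_i=w_i-\kappa .$$

Under the *Bernoulli law*, the $Z_i$ are independent with mean $p$. Then $\mathbb Ew_i^3=\kappa$, and the products $w_\sigma=\prod_{i\in\sigma}w_i$ are orthonormal.

As in random matrix theory, write $x\prec y$, or $x=O_\prec(y)$, if $\mathbb P(|x|>N^\epsilon y)\le N^{-c}$ for all $\epsilon,c>0$ and large $N$. The set $\Omega$ has Bernoulli probability at least $1/(N+1)$. Hence every $\prec$ bound under the Bernoulli law also holds under complete randomization. By Assumption 2, $O_\prec(\sqrt\gamma\,y)=o_p(y)$.

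We use two standard facts under the Bernoulli law.

* **(F1)** A vector polynomial $F$ in $w$ of bounded degree satisfies $|F|\prec\|F\|_2$. This follows from the hypercontractive bound $\|F\|_r\le C_r\|F\|_2$ (O'Donnell, 2014, Theorem 10.21), extended to vectors by Minkowski's inequality.
* **(F2)** Fixed symmetric matrices of order at most $N$ satisfy $\|\sum w_iM_i\|\prec\|\sum M_i^2\|^{1/2}$ (Tropp, 2012, Theorem 1.3).

Our polynomials are bounded by powers of $N$. A $\prec$ bound on one of them therefore also bounds its $L^2$ norm, up to a factor $N^\epsilon$.

Call a pair $(A,B)$ of $N\times d$ matrices, with rows $a_i,b_i$, *admissible* if
$$A^\top A+B^\top B=I,\qquad A^\top\mathbf 1=B^\top\mathbf 1=0,\qquad |a_i|^2+|b_i|^2\lesssim\gamma .$$
Throughout this section, $(A,B)$ and $(U,0)$ are admissible, and $U$ has rows $u_i$. Define $Q$ and $\Lambda$ from $H=UU^\top$, and let $e$ have entries $H_{ii}-\gamma$. Let $m$ satisfy
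$$\|A-U\|_F^2+\|B\|_F^2\lesssim m\lesssim d,$$
and put
$$S=\sqrt d+m+\Lambda+\kappa^2\gamma^2d .$$
With $K=AA^\top$, the row bounds give
$$|K_{ij}|\lesssim\gamma,\qquad\|K-H\|_F^2\lesssim m,\qquad\sum_i(K_{ii}-H_{ii})^2+\sum_i(a_i^\top b_i)^2\lesssim\gamma m.\tag{2}$$

### A.2 The leading term

**Lemma A.** *Under complete randomization, $(|U^\top w|^2-d)/\sqrt{2d}$ converges in distribution to $N(0,1)$, and*
$$|A^\top w|^2=|U^\top w|^2-\|B\|_F^2+o_p(\sqrt d+m).$$

*Proof.* First use the Bernoulli law. We have
$$w^\top Hw-d=\sum_{i\ne j}H_{ij}w_iw_j+\kappa\sum_i H_{ii}w_i .$$
The second sum has variance $O(\gamma d)$. The first has variance $2d\{1+o(1)\}$, and its matrix has norm at most one. A quadratic form with zero diagonal in independent, bounded, standardized variables is asymptotically normal when its squared operator norm is negligible relative to its variance (de Jong, 1987, Theorem 5.2). This proves the first claim. The second holds because $w^\top(K-H)w$ has mean $-\|B\|_F^2$ and variance $O(m)$.

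To transfer both claims, use the coupling of Hájek (1960). Draw $w$ by complete randomization and, independently, $n\sim\mathrm{Bin}(N,p)$. Switch a uniformly chosen set $\sigma$ of $k=|n-n_1|$ units from the appropriate arm, so that $n$ units are treated. The result $\tilde w=w\pm\mathbf 1_\sigma/\sqrt{pq}$ has the Bernoulli law, and $k=O_p(\sqrt N)$.

Since $K\mathbf 1=0$ and $0\preceq K\preceq I$, we have $|Kw|^2\le w^\top Kw=O_p(d)$ and $\mathbb E(\mathbf 1_\sigma^\top K\mathbf 1_\sigma\mid n)\lesssim kd/N$. Given $w$ and $n$, the sample sum $\mathbf 1_\sigma^\top Kw$ has mean $O(k\,w^\top Kw/N)$ and variance $O(k|Kw|^2/N)$. Therefore
$$\tilde w^\top K\tilde w-w^\top Kw=O_p\big(d/\sqrt N+\sqrt d\,N^{-1/4}\big)=o_p(\sqrt d).$$
The same holds with $H$ in place of $K$. ∎

### A.3 The bias

Let $X=\operatorname{diag}(w)A+B$, $s=X^\top\mathbf 1=A^\top w$, and $R=s^\top(X^\top X)^{-1}s$.

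**Lemma B.** *There is a number $\rho\ge-C\gamma^{3/2}d$, depending only on $U$ and $\kappa$, such that*
$$R=|s|^2+\rho+|(\kappa A+B)^\top e|^2+2\kappa\langle\gamma U+2QU,B\rangle+6\kappa^2\langle(I-H)QU,A\rangle+O_\prec(\sqrt\gamma S).$$

*Proof.* We use the Bernoulli law. A superscript $0$ marks a quantity computed for the pair $(U,0)$.

*Step 1: Expansion.* We have $X^\top X=I+L$, where
$$L=\sum_iw_iM_i,\qquad M_i=\kappa a_ia_i^\top+a_ib_i^\top+b_ia_i^\top .$$
For every $x$,
$$\sum_i|M_ix|^2\lesssim\gamma\sum_i\{(a_i^\top x)^2+(b_i^\top x)^2\}=\gamma|x|^2.\tag{3}$$
Thus $\|L\|\prec\sqrt\gamma$ by (F2), and $|s|^2\prec d$ by (F1).

Put $\delta_i=M_i-M_i^0$ and $t_{ij}=M_ia_j$, so that $t^0_{ij}=\kappa H_{ij}u_i$. The row bounds give $\sum\|\delta_i\|_F^2\lesssim\gamma m$. Together with (3), this gives $\sum_{ij}|t_{ij}-t_{ij}^0|^2\lesssim\gamma m$. Now write
$$Ls=g+\kappa F_1+F_2,\qquad g=\sum_it_{ii},\quad F_1=\sum_iw_it_{ii},\quad F_2=\sum_{i\ne j}w_iw_jt_{ij}.$$
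By (2) and the zero column sums, $|g-(\kappa A+B)^\top e|^2\lesssim\gamma m$. Also $\sum_i|t^0_{ii}|^2\lesssim\kappa^2\gamma^2d$ and $\sum_{ij}|t_{ij}^0|^2\lesssim\kappa^2\gamma d$. Hence
$$|g|^2+\|F_1\|_2^2+\gamma\|F_2\|_2^2\lesssim S,\qquad\|F_k-F_k^0\|_2^2\lesssim\gamma m\quad(k=1,2).\tag{4}$$
It follows that $|Ls|^2\prec S/\gamma$, and that $|L^js|^2\prec S$ for fixed $j\ge2$. With $R_k=s^\top L^ks$, we obtain
$$R=|s|^2-R_1+R_2-R_3+R_4+O_\prec(\sqrt\gamma S),$$
since the remainder is $-(L^2s)^\top L(I+L)^{-1}L^2s$.

*Step 2: Concentration.* Changing $Z_i$ adds $ca_i$ to $s$ and $cM_i$ to $L$, where $|c|\lesssim1$. Let
$$\omega_i=\sum_{j=0}^3\big(|a_i^\top L^js|+|b_i^\top L^js|\big).$$
Expand the resulting change in $R_k$, for $1\le k\le4$. The terms without $M_i$ are $O_\prec(|a_i^\top L^ks|+\gamma)$. Writing each $M_i$ as a sum of rank-one matrices factors every other term into scalars. The two end factors are $O_\prec(\omega_i+\gamma)$, and any middle factors are $O_\prec(\gamma)$. The sum over $i$ of the squared changes is therefore
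$$O_\prec\Big(|L^ks|^2+N\gamma^2+\sum_i\omega_i^4\Big).$$

The first two terms are $O_\prec(\gamma d)$. For the third, take $x=a_i$ or $x=b_i$. Then (F1) and (3) give $x^\top s\prec\sqrt\gamma$ and $x^\top F_2\prec\gamma$, and these contribute $O_\prec(\gamma d)$. The other vectors involved are $g+\kappa F_1$, $L^2s$ and $L^3s$. Each such vector $y$ has $|y|^2\prec S$, so
$$\sum_i\{(a_i^\top y)^4+(b_i^\top y)^4\}\lesssim\gamma|y|^4\prec\gamma S^2 .$$
Since $d\le S^2$, the Efron–Stein inequality and (F1) give $R_k-\mathbb ER_k\prec\sqrt\gamma S$.

*Step 3: The means of $R_3$ and $R_4$.* For a vector polynomial $F=\sum w_\sigma f_\sigma$ of degree at most two, the coefficient of $w_\sigma$ in $LF$ is
$$\sum_{i\in\sigma}M_if_{\sigma\setminus i}+\sum_{i\notin\sigma}M_if_{\sigma\cup i}+\kappa\sum_{i\in\sigma}M_if_\sigma.\tag{5}$$
By Cauchy–Schwarz, the first and third parts have squared $L^2$ norm $O(\sum_{\sigma,i}|M_if_\sigma|^2)$. The second part is the adjoint of the first. Thus (3) gives $\|LF\|_2\lesssim\sqrt\gamma\|F\|_2$. Using (4) and the orthogonality of $Lg$ and $F_2$, we get
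$$\mathbb ER_3=\mathbb E\{(F_2+2\kappa F_1)^\top LF_2\}+O(\sqrt\gamma S),\qquad\mathbb ER_4=\|LF_2\|_2^2+O(\sqrt\gamma S).\tag{6}$$

We claim that $\|(L-L^0)F_2^0\|_2^2\lesssim\gamma^2m$. Apply (5) with $\delta_i$ in place of $M_i$. The coefficients of $F_2^0$ are $f_{ij}=\kappa H_{ij}(u_i+u_j)$, and
$$\sum_{i<j}f_{ij}f_{ij}^\top\preceq2\kappa^2\sum_iH_{ii}u_iu_i^\top\preceq C\gamma I .$$
The first and third parts of (5) therefore contribute $O(\gamma\sum\|\delta_i\|_F^2)$. The second contributes at most a constant times
$$\sum_j\Big|\sum_{i\ne j}H_{ij}\delta_iu_i\Big|^2+\sum_j|u_j|^2\Big\|\sum_{i\ne j}H_{ij}\delta_i\Big\|_F^2\lesssim\gamma\sum_i\|\delta_i\|_F^2,$$
because $H$ with its diagonal removed has norm at most one. This proves the claim.

Combining the claim with (4) gives $\|LF_2-L^0F_2^0\|_2\lesssim\gamma\sqrt m$. Also $\|LF_2\|_2\lesssim\sqrt S$ and $\|F_2\|_2\lesssim\sqrt{S/\gamma}$. We may therefore replace $L,F_1,F_2$ in (6) by $L^0,F_1^0,F_2^0$, at a cost of $O(\sqrt\gamma S)$.

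*Step 4: The means of $R_1$ and $R_2$.* By (2),
$$\mathbb ER_1=\kappa\sum_ia_i^\top M_ia_i=\kappa^2\sum_iK_{ii}^2+2\kappa\gamma\langle U,B\rangle+O(\sqrt\gamma S).$$
By orthogonality,
$$\mathbb ER_2=|g|^2+(\kappa^2-2)\|F_1\|_2^2+\tfrac12\sum_{i,j}|t_{ij}+t_{ji}|^2 .$$
At a cost of $O(\sqrt\gamma S)$, replace $g$ by $(\kappa A+B)^\top e$ and $F_1$ by $F_1^0$. In the last sum, substitute
$$t_{ij}=\kappa K_{ij}a_i+\{(b_i^\top a_j)a_i+K_{ij}b_i\}.$$
The terms quadratic in the braces total $O(\gamma m)$. Since $(K^2)_{ii}=K_{ii}-|Ba_i|^2$, the terms without the braces total
$$\kappa^2\sum_{i,j}K_{ij}^2(K_{ii}+K_{ij})=\kappa^2\sum_iK_{ii}^2+\kappa^2\sum_{i,j}K_{ij}^3+O(\gamma m).$$
The cross terms total $2\kappa\langle\Theta,B\rangle$, where
$$\Theta=\operatorname{diag}(K)KA+\operatorname{diag}(K^2)A+2(K\circ K)A$$
and $\circ$ is the entrywise product. Using (2), $KA=A-AB^\top B$ and $\|K\circ K-Q\|_F\lesssim\gamma\sqrt m$, we obtain
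$$\|\Theta-2\gamma U-2QU\|_F\lesssim\gamma\sqrt m+\sqrt{\gamma\Lambda}.$$
The cross terms therefore equal $4\kappa\langle\gamma U+QU,B\rangle+O(\sqrt\gamma S)$.

It remains to expand $\sum K_{ij}^3$. Put $E=A-U$. By (2) and $\|Q\|\lesssim\gamma$,
$$\sum K_{ij}^3=\sum H_{ij}^3+3\langle Q,K-H\rangle+O(\gamma m)=\sum H_{ij}^3+6\langle QU,E\rangle+O(\gamma m).$$
Admissibility gives $U^\top E+E^\top U=-E^\top E-B^\top B$, so $\langle HQU,E\rangle=O(\gamma m)$. Hence $\langle QU,E\rangle=\langle(I-H)QU,A\rangle+O(\gamma m)$.

Collecting terms proves the expansion, with
$$\rho=\kappa^2\sum H_{ij}^3+(\kappa^2-2)\|F_1^0\|_2^2-\mathbb E\{(F_2^0+2\kappa F_1^0)^\top L^0F_2^0\}+\|L^0F_2^0\|_2^2 .$$
The first term is $\kappa^2\operatorname{tr}(QH)\ge0$, and the others are $O(\gamma^{3/2}d)$. ∎

### A.4 Centering within arms

Let $\psi(x)=x/\{1+(1+\kappa^2)x/N\}$. This function is strictly increasing and 1-Lipschitz on $[0,\infty)$.

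**Lemma C.** *Under complete randomization, let $T$ be computed from the outcomes $\operatorname{diag}(w)^{-1}X$. Then*
$$\psi(T)=R+2\kappa\gamma\langle U,B\rangle+O_\prec(\sqrt\gamma S).$$

*Proof.* Let $T^\circ$ use the divisors $n_z$ in place of $n_z-1$, so that $T=T^\circ\{1+O(1/N)\}$. Put $r=B^\top w$. Then $|r|^2\prec m$ and $X^\top w=\kappa s+r$. The vectors $\mathbf 1/\sqrt N$ and $w/\sqrt N$ form an orthonormal basis for the span of the arm indicators. Hence
$$T^\circ=s^\top\big[X^\top X-\{ss^\top+(\kappa s+r)(\kappa s+r)^\top\}/N\big]^{-1}s .$$
The matrix in brackets is $I+O_\prec(\sqrt\gamma)$, so $T-T^\circ\prec\gamma$. The Sherman–Morrison formula gives
$$\psi(T^\circ)=s^\top(X^\top X-\Xi)^{-1}s,\qquad\Xi=(\kappa sr^\top+\kappa rs^\top+rr^\top)/N .$$
Here $\|\Xi\|\prec\gamma$ and $d\|\Xi\|\prec|\kappa|\gamma\sqrt{dm}+\gamma m\lesssim S$. By the resolvent identity,
$$\psi(T^\circ)-R=s^\top\Xi s+O_\prec(\sqrt\gamma S).$$
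Finally, (F1) gives $|s|^2=d+O_\prec(m+\sqrt d)$ and $s^\top r=\langle A,B\rangle+O_\prec(\sqrt m)$. Since $|\langle A,B\rangle|\lesssim\sqrt{dm}$,
$$s^\top\Xi s=\frac{2\kappa|s|^2s^\top r+(s^\top r)^2}{N}=2\kappa\gamma\langle U,B\rangle+O_\prec(\gamma m+\gamma\sqrt m).\qquad∎$$

## B Proof of main results

### B.1 Reduction to admissible pairs

By affine invariance, we may assume that $qY_1^\top Y_1+pY_0^\top Y_0=I$ and $q\bar y(1)+p\bar y(0)=0$. Assumption 3 then makes the rows of $Y_0$ and $Y_1$ of length $O(\sqrt\gamma)$. Define
$$A=qY_1+pY_0,\qquad B=\sqrt{pq}\,(Y_1-Y_0),\qquad\theta=N\sqrt{pq}\,\bar\tau .$$
The pair $(A,B)$ is admissible, $\|B\|_F^2=h$, and $|\theta|^2=N\lambda/(N-1)$. Checking the two values of $Z_i$ shows that
$$w_i\,y_i(Z_i)=w_ia_i+b_i+\theta/N.\tag{7}$$

Let $U$ be an orthonormal basis for the column space of $Y_0$. If $U$ is the polar factor $Y_0(Y_0^\top Y_0)^{-1/2}$, we may take $m=h$. To see this, note that the singular values of $A$ lie in $[0,1]$ and their squares sum to $d-h$. Thus $A$ is within Frobenius distance $\sqrt h$ of a matrix with orthonormal columns. Moreover $\|Y_0-A\|_F\lesssim\sqrt h$, and the polar factor is the nearest such matrix to $Y_0$.

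Next consider the reference distribution, assuming $\lambda=O(\sqrt d)$. Let $Y_c$ be the centered matrix of observed outcomes. Put $\Sigma_*=pY_1^\top Y_1+qY_0^\top Y_0$, whose eigenvalues are bounded above and away from zero.

The matrix $A+\{\operatorname{diag}(w)-\kappa I\}B$ takes its $i$th row from $Y_{Z_i}$. By (F2), its Gram matrix is $\Sigma_*+O_\prec(\sqrt\gamma)$. Its column sums are $B^\top w$, of length $O_\prec(\sqrt d)$. By (7), it therefore differs from $Y_c$ by $O_\prec(\sqrt\gamma)$ in operator norm. Hence
$$Y_c^\top Y_c=\Sigma_*+O_\prec(\sqrt\gamma).\tag{8}$$
Put $U_*=Y_c(Y_c^\top Y_c)^{-1/2}$. With probability tending to one, $(U_*,0)$ is admissible with fixed constants. Given $Z$, the reference distribution of either statistic is its randomization distribution for this pair.

### B.2 Proof of Theorem 1

Define $\Gamma=\kappa\{2\gamma U+2QU+3\kappa^2(I-H)QU\}$, so that $\|\Gamma\|_F^2=D$. Define also
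$$\Delta=D-\|B-\Gamma\|_F^2+|(\kappa A+B)^\top e|^2-\kappa^2\big|\Sigma_*^{-1/2}(A-\kappa B)^\top e\big|^2 .$$

**Proposition 1.** *Suppose $H_N$ and Assumptions 1–3 hold, and let*
$$\Upsilon=|U^\top w|^2-d-z_\alpha\sqrt{2d}+\Delta .$$
*For every $\epsilon>0$, with probability tending to one, $\varphi_T=1$ if $\Upsilon>\epsilon S$ and $\varphi_T=0$ if $\Upsilon<-\epsilon S$.*

*Proof.* Write $W=(I-H)QU$. By (7) and Lemmas A–C, the observed statistic satisfies
$$\psi(T)=|U^\top w|^2-h+\rho+|(\kappa A+B)^\top e|^2+4\kappa\langle\gamma U+QU,B\rangle+6\kappa^2\langle W,A\rangle+o_p(S).\tag{9}$$

Under $H_N$,
$$Y_c=A-\kappa B+\operatorname{diag}(w)B-\mathbf 1w^\top B/N .$$
By the nearest-point property of the polar factor, $\|U_*-Y_c\|_F\le\|U-Y_c\|_F\lesssim\sqrt m$. The lemmas therefore apply, given $Z$, to $(U_*,0)$ with the same $U$, $m$ and $\rho$. Every $1-\alpha$ quantile of the reference distribution of $\psi(T)$ thus equals
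$$d+z_\alpha\sqrt{2d}+\rho+\kappa^2|U_*^\top e|^2+6\kappa^2\langle W,U_*\rangle+o_p(S).\tag{10}$$

By (F1), $|B^\top\operatorname{diag}(w)e|^2\prec\gamma\Lambda$. Together with (8) and $e^\top\mathbf 1=0$, this gives
$$|U_*^\top e|^2=\big|\Sigma_*^{-1/2}(A-\kappa B)^\top e\big|^2+O_\prec(\sqrt\gamma\Lambda).$$
Next, $U_*-Y_c=U_*\{I-(Y_c^\top Y_c)^{1/2}\}$, so
$$|\langle W,U_*-Y_c\rangle|\le\|QU\|\,\|(I-H)U_*\|_F\,\|U_*-Y_c\|_F\lesssim\gamma m .$$
Since $\|W\|_F\lesssim\gamma\sqrt d$, (F1) gives
$$\langle W,\operatorname{diag}(w)B\rangle\prec\gamma^{3/2}\sqrt d,\qquad\kappa^2\langle W,\mathbf 1w^\top B/N\rangle\prec S/\sqrt N .$$
Hence $\kappa^2\langle W,U_*\rangle=\kappa^2\langle W,A-\kappa B\rangle+o_p(S)$. Subtracting (10) from (9) cancels $\rho$ and leaves $\Upsilon+o_p(S)$. ∎

Proposition 1 and Lemma A have two consequences. If $S=O(\sqrt d)$, then
$$\mathbb E\varphi_T=\Phi(-z_\alpha+\Delta/\sqrt{2d})+o(1).\tag{11}$$
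If $S/\sqrt d\to\infty$ and $|\Delta|\gtrsim S$, then $\mathbb E\varphi_T$ tends to one or zero according to the sign of $\Delta$. Below we pass to subsequences along which each relevant ratio is bounded or tends to infinity.

*Proof of (a).* Take $U$ to be the polar factor, and $m=h$. Admissibility gives $\|\kappa A+B\|^2\le1+\kappa^2$. Hence
$$\Delta\le-h+2\sqrt{Dh}+(1+\kappa^2)\Lambda\le D+(1+\kappa^2)\Lambda .$$
If $(D+\Lambda)/\sqrt d\to\infty$, then $\pi_N\to1$ and there is nothing to prove. Otherwise $S\lesssim\sqrt d+h$ by (1). If $h=O(\sqrt d)$, apply (11). If $h/\sqrt d\to\infty$, then eventually $\Delta\le-h/2$, and $\mathbb E\varphi_T\to0$. ∎

*Proof of (b).* It suffices to construct populations for which we may take $m=1+D$ and
$$\Delta=D+(1+\kappa^2)\Lambda+o(\sqrt d+D+\Lambda).\tag{12}$$
In each construction, both arms have the same mean.

Let $U$ be any orthonormal basis for the control outcomes, and let $\Gamma_c$ be $\Gamma$ with centered columns. The row sums and the norm of $Q$ are $O(\gamma)$. Hence $\|\Gamma_c\|\lesssim\gamma$, and the rows of $\Gamma_c$ have length $O(\gamma^{3/2})$. Also $\Gamma^\top\mathbf 1=\kappa(2+3\kappa^2)U^\top e$, so
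$$\|\Gamma-\Gamma_c\|_F^2\lesssim\Lambda/N\lesssim\gamma^2 .$$

Suppose first that $\Lambda=o(\sqrt d)$. Change coordinates so that $Y_0=U$, and take $Y_1=U+\Gamma_c/\sqrt{pq}$. Assumption 3 holds. The normalization of §B.1 multiplies on the right by a matrix differing from $I$ by $O(\gamma)$ in operator norm and by $O(\sqrt D)$ in Frobenius norm. Thus $m=1+D$ is allowed, and $\|B-\Gamma\|_F\lesssim\gamma(1+\sqrt D)$. The terms of $\Delta$ involving $e$ are $O(\Lambda)$, which proves (12).

For general $\Lambda$, use the preceding construction whenever $\Lambda\le1$. Otherwise put $\nu=e/|e|$, and choose $U=(u,U_2)$ so that $U_2^\top e=0$. Let $\tilde U=(-\nu,U_2)$. Since $\nu_i^2\lesssim\gamma^2$, the pair $(\tilde U,0)$ is admissible. Mark its associated quantities with tildes. We have $|\tilde e-e|\lesssim\sqrt\gamma$, $\|\tilde H-H\|_F\lesssim1$ and $\|\tilde Q-Q\|_F\lesssim\gamma$. Hence $|\tilde D^{1/2}-D^{1/2}|\lesssim\gamma$, and $\tilde\pi_N=\pi_N+o(1)$.

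Put $c=(1+\kappa^2)^{-1/2}$, and let $\Gamma_2$ consist of the last $d-1$ columns of $\tilde\Gamma_c$. Before normalization, take
$$Y_0=\big(-c\sqrt{p/q}\;\nu,\ U_2\big),\qquad B=(c\nu,\ \Gamma_2),\qquad Y_1=Y_0+B/\sqrt{pq}.$$
This changes one column of $Y_0$. Both arms satisfy Assumption 3, because their Gram matrices are within $O(\gamma)$ of well-conditioned diagonal matrices and their rows have length $O(\sqrt\gamma)$.

The first column of $A$ is $\kappa c\nu$, so the normalizing matrix obeys the same bounds as before. After normalization, $m=1+D$ is allowed for the basis $\tilde U$, and $\|B-\tilde\Gamma\|_F^2\lesssim1+\gamma^2D$. In operator norm,
$$\kappa A+B=\big(\sqrt{1+\kappa^2}\,\nu,\ \kappa U_2\big)+O(\gamma),\qquad A-\kappa B=(0,\ U_2)+O(\gamma).$$
Since $U_2^\top e=0$ and $|\tilde e-e|\lesssim\sqrt\gamma$, the last two terms of $\Delta$ sum to $\{1+\kappa^2+o(1)\}\Lambda$. This proves (12). ∎

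*Proof of Remark 1.* Under $H_F$, take $A=U$, $B=0$ and $m=0$, so that $S\lesssim\sqrt d+\gamma d$. Lemmas B and C give $\psi(T)\ge|U^\top w|^2-o_p(\sqrt d+\gamma d)$. Since $T\ge\psi(T)+\psi(T)^2/N$, Lemma A gives
$$T\ge d+\gamma d\{1-o_p(1)\}-O_p(\sqrt d).$$
The $\chi^2_d$ critical value is $d+O(\sqrt d)$, and $\gamma d\gg\sqrt d$ when $d\gg N^{2/3}$. ∎

### B.3 Proof of Theorem 2

Put $S_0=\sqrt d+h$ and $s=A^\top w+\theta$. We first show that, under complete randomization,
$$J=|s|^2-d+O(1)+O_\prec(\sqrt\gamma S_0).\tag{13}$$

In proving (13), absorb the intercept and the average effect into the rows. Replace $a_i$ by $(N^{-1/2},a_i)$, $b_i$ by $(0,b_i+\theta/N)$, and $\theta$ by $(0,\theta)$. The rows still have length $O(\sqrt\gamma)$, and
$$\sum_ib_i=\theta,\qquad|\theta|^2+\sum_i|b_i|^2\lesssim S_0\lesssim d .$$
Let $X$ have rows $x_i=w_ia_i+b_i$. By (7), $P=XGX^\top$ with $G=(X^\top X)^{-1}$.

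Use the Bernoulli law. As in (3), $X^\top X=I+\theta\theta^\top/N+O_\prec(\sqrt\gamma)$, so $\|G-I\|\prec\sqrt\gamma$. We may work on the event $\|G\|\le2$, where $|P_{ij}|\lesssim\gamma$.

*Step 1: Deleting two units.* For $i\ne j$, let $G_{ij}=(\sum_{k\ne i,j}x_kx_k^\top)^{-1}$. Write $X_\sigma$ and $P_{\sigma\sigma}$ for the rows and the block indexed by $\sigma=\{i,j\}$. The Woodbury formula gives
$$G_{ij}=G+GX_\sigma^\top(I-P_{\sigma\sigma})^{-1}X_\sigma G,\qquad X_\sigma G_{ij}X_\sigma^\top=(I-P_{\sigma\sigma})^{-1}-I.\tag{14}$$
The second identity shows that $J=\sum_{i\ne j}x_i^\top G_{ij}x_j$. For $\xi,\zeta\in\{a,b\}$, put $c^{\xi\zeta}_{ij}=\xi_i^\top(G_{ij}-I)\zeta_j$. Then
$$J-\sum_{i\ne j}x_i^\top x_j=\sum_{i\ne j}w_iw_jc^{aa}_{ij}+2\sum_iw_i\sum_{j\ne i}c^{ab}_{ij}+\sum_{i\ne j}c^{bb}_{ij}.\tag{15}$$

*Step 2: Bounds on the coefficients.* Let $K^\xi$ have entries $\xi_i^\top Gx_j$, and let $k_i^\xi=K^\xi_{ii}/(1-P_{ii})$. The matrix $K^\xi$ has norm $O(1)$, entries $O(\gamma)$, and rows and columns of length $O(\sqrt\gamma)$. Moreover,
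$$\|K^a\|_F^2\lesssim d,\qquad\|K^b\|_F^2\lesssim S_0,\qquad|k_i^\xi|\lesssim\sqrt\gamma\,|\xi_i|,\qquad(K^b)^\top\mathbf 1=XG\theta .$$

The $(i,i)$ entry of $(I-P_{\sigma\sigma})^{-1}$ is $(1-P_{ii})^{-1}+O(P_{ij}^2)$. Its off-diagonal entry is $P_{ij}(1-P_{ii})^{-1}(1-P_{jj})^{-1}+O(|P_{ij}|^3)$. Thus (14) gives $c_{ij}^{\xi\zeta}=\Pi_{ij}+\varepsilon_{ij}$, where
$$\Pi_{ij}=\xi_i^\top(G-I)\zeta_j+k_i^\xi K^\zeta_{ji}+K^\xi_{ij}k_j^\zeta+k_i^\xi P_{ij}k_j^\zeta,$$
$$|\varepsilon_{ij}|\lesssim\gamma|\xi_i||\zeta_j|P_{ij}^2+\gamma|K^\xi_{ij}K^\zeta_{ji}| .$$
Define $\Pi_{ii}$ by the same formula, so that $\Pi_{ii}\prec\sqrt\gamma|\xi_i||\zeta_i|$. There are three cases.

For $(\xi,\zeta)=(a,a)$, the first term of $\Pi$ has Frobenius norm $O_\prec(\sqrt{\gamma d})$. The other terms and $\varepsilon$ have Frobenius norm $O(\gamma\sqrt d)$. Hence
$$\sum_{i\ne j}(c_{ij}^{aa})^2\prec\gamma d.\tag{16}$$

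For $(\xi,\zeta)=(a,b)$,
$$\sum_j\Pi_{ij}=a_i^\top(G-I)\theta+k_i^a(XG\theta)_i+(K^ak^b)_i+k_i^a(Pk^b)_i .$$
As a vector indexed by $i$, this has squared length $O_\prec(\gamma S_0)$. Also $|\Pi_{ii}|+\sum_{j\ne i}|\varepsilon_{ij}|\prec\gamma^{3/2}$. Hence
$$\sum_i\Big(\sum_{j\ne i}c_{ij}^{ab}\Big)^2\prec\gamma d.\tag{17}$$

For $(\xi,\zeta)=(b,b)$,
$$\sum_{i,j}\Pi_{ij}=\theta^\top(G-I)\theta+2(k^b)^\top XG\theta+(k^b)^\top Pk^b\prec\sqrt\gamma S_0 .$$
Also $\sum|\Pi_{ii}|\prec\sqrt\gamma S_0$. Using $\sum_jP_{ij}^2=P_{ii}$, we get $\sum_{i\ne j}|\varepsilon_{ij}|\lesssim\gamma S_0$. The last sum in (15) is therefore $O_\prec(\sqrt\gamma S_0)$.

*Step 3: The first two sums in (15).* The matrix $I-\sum_{k\ne i,j}x_kx_k^\top$ has norm $O_\prec(\sqrt\gamma)$. By Assumption 2, a fixed number of terms of the Neumann series approximates $G_{ij}-I$ with error $O_\prec(N^{-10})$. We may thus replace $c_{ij}^{\xi\zeta}$ by a polynomial of bounded degree involving neither $w_i$ nor $w_j$. The bounds (16) and (17) are preserved.

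Suppose that, for each set $\sigma$ of size at most two, $f_\sigma$ is a polynomial of bounded degree that involves no $w_i$ with $i\in\sigma$. Any monomial in $\sum w_\sigma f_\sigma$ arises from a bounded number of sets $\sigma$. Cauchy–Schwarz therefore gives
$$\Big\|\sum_\sigma w_\sigma f_\sigma\Big\|_2^2\lesssim\sum_\sigma\|f_\sigma\|_2^2 .$$
By (16), (17) and (F1), the first two sums in (15) are $O_\prec(\sqrt{\gamma d})$.

Finally, (F1) gives $\sum|x_i|^2=d+O(1)+O_\prec(\sqrt{\gamma d})$. On $\Omega$ we have $\sum x_i=(0,s)$. This proves (13).

*Step 4: The test.* Return to the notation of §B.1, with $U$ the polar factor. The variable $\theta^\top A^\top w$ has mean zero and variance $O(\lambda)$. Lemma A and (13) give
$$J=|s|^2-d+o_p(S_0)=|U^\top w|^2-d+\lambda-h+o_p(S_0).\tag{18}$$
Now apply (13) and Lemma A, given $Z$, to $(U_*,0)$ with $\theta=0$. They show that the reference critical value of $J$ is $z_\alpha\sqrt{2d}+o_p(\sqrt d)$.

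The infeasible statistic equals $(1-1/N)|s|^2$, and its critical value is $d+z_\alpha\sqrt{2d}+o(\sqrt d)$. If $h=O(\sqrt d)$, both assertions of the theorem follow from (18) and Lemma A. If $h/\sqrt d\to\infty$, both tests accept with probability tending to one, and the stated normal probability tends to zero. A subsequence argument completes the proof. ∎

## References

Boot, T. and Ligtenberg, J. W. (2023). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38.

Chung, E. and Romano, J. P. (2016). Multivariate and multiple permutation tests. *Journal of Econometrics*, 193.

Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *Journal of the Royal Statistical Society B*, 84. arXiv:2002.06654.

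de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75.

Ding, P. and Dasgupta, T. (2018). A randomization-based perspective on analysis of variance: a test statistic robust to treatment effect heterogeneity. *Biometrika*, 105.

Feng, L., Zou, C., Wang, Z. and Zhu, L. (2015). Two-sample Behrens–Fisher problem for high-dimensional data. *Statistica Sinica*, 25.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika*, 108.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 108.

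Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Mardia, K. V. (1974). Applications of some measures of multivariate skewness and kurtosis in testing normality and robustness studies. *Sankhyā B*, 36.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Annals of Applied Probability*, 21.

Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. *Journal of Statistical Planning and Inference*, 143.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv preprint.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

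Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika*, 109.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *Journal of the American Statistical Association*, 116.
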